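\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry,times,hyperref}
\newcommand{\xhdr}[1]{\paragraph*{#1.}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{A Counting Proof of the Trade-Offs in Fair Risk Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Mullainathan, and Raghavan showed that a risk score can be
calibrated within two groups, and balanced between them on both the positive
and the negative class, only if prediction is perfect or the base rates agree.
They also showed that this remains true approximately. We prove both statements
by one count: pad one group until its classes have the same sizes as those of
the other, and compare total scores. The exact theorem takes one paragraph. The
approximate theorem takes one chain of three inequalities, which recovers the
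explicit error function of the original proof and also gives the optimal
leading constant.
\end{abstract}

\section{Introduction}

A court, a lender, or a physician will often summarize what is known about a
person by a score, meant as the probability of some outcome. When the people
being scored come from two groups, we may want the score to be an accurate
probability within each of them. We may also want people with the same outcome
to get the same score on average, whichever group they come from. Kleinberg,
Mullainathan, and Raghavan \cite{kmr} proved that these wishes conflict outside
two special cases, and that allowing small errors does not remove the conflict.

\xhdr{The present work: Comparing groups of the same shape}
The usual proofs compare two groups in which the outcomes are mixed in
different proportions, and they use algebra to account for the difference. In
the approximate case, the algebra in \cite{kmr} takes several dozen displayed
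lines. Our approach is to remove the difference first. We rescale the groups
and add people to one of them, so that each outcome occurs equally often in
both. Equal averages then mean equal totals, and the result can be read off.

\subsection{Formulating the Conditions}

\xhdr{People and scores}
We use the model of \cite{kmr}. Each person lies in group $1$ or group $2$, is
either {\em positive} or {\em negative}, and has one of finitely many feature
vectors $\sigma$. In either group, a fraction $p_\sigma$ of those with vector
$\sigma$ are positive. We list only vectors that someone has. A {\em risk
assignment} has bins $b$ with scores $v_b \in [0,1]$, and it sends a person
with vector $\sigma$ to bin $b$ with a probability $X_{\sigma b}$ that does not
depend on class or group. All counts of people are expected counts, and need
not be integers.

Group $t$ has $N_t$ members, of whom $\mu_t$ are positive, and its {\em base
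rate} is $\rho_t = \mu_t/N_t$. As in \cite{kmr}, the averages below presuppose
that $0 < \rho_t < 1$. We write $\gamma_t$ for the average score of the
positives in group $t$, and $T_t$ for the total score of the whole group.

\xhdr{Fairness properties}
The three conditions are as follows.
\begin{itemize}
\item[(A)] {\em Calibration within groups.} In every bin, the total score of
the members of each group equals the number of positives among them.
\item[(B)] {\em Balance for the negative class.} The negatives of the two
groups have equal average scores.
\item[(C)] {\em Balance for the positive class.} The positives of the two
groups have equal average scores.
\end{itemize}
In the {\em $\eps$-approximate} conditions, each equality is replaced by the
requirement that either side be at least $1-\eps$ times the
other.\footnote{The approximate conditions of \cite{kmr} have the form
$(1-\eps)a \le a' \le (1+\eps)a$, apart from a misprinted sign in the
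calibration condition. They imply ours because $(1-\eps)(1+\eps) \le 1$, so
Theorem~\ref{thm:approx} covers them.}

\subsection{What Is to Be Proved: Two Characterization Theorems}

The main result of \cite{kmr} has an exact and an approximate form.

\begin{theorem}\label{thm:exact}
If a risk assignment satisfies (A), (B), and (C), then $\rho_1 = \rho_2$, or
else $p_\sigma \in \{0,1\}$ for every $\sigma$.
\end{theorem}

\begin{theorem}\label{thm:approx}
Let $\eps > 0$ and $f(\eps) = \sqrt{\eps}\,\max(1,\, 3\sqrt{\eps} + 3/4)$. If a
risk assignment satisfies the $\eps$-approximate conditions, then
$|\rho_1 - \rho_2| \le f(\eps)$, or else $\gamma_1, \gamma_2 \ge 1 - f(\eps)$.
\end{theorem}

The statement in \cite{kmr} asks only for some continuous $f$ that tends to $0$
with $\eps$. The function above is the one produced by the proof given there.
We prove the two theorems in Sections~\ref{sec:exact} and~\ref{sec:approx},
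using no outside results.

\subsection{Further Related Work}

We take from \cite{kmr} the observation that calibration makes a group's total
score equal to its number of positives. There it leads to two linear equations
in the two class averages. Pleiss et al.~\cite{pleiss} simplify the argument by
drawing these equations as lines through the origin in the plane of generalized
error rates. Our rescaling amounts to measuring base rates as odds, and odds
appear in both of these papers, as well as in Chouldechova's identity for binary
classifiers \cite{chouldechova}. Stewart et al.~\cite{stewart} weaken the
calibration hypothesis. Elzayn and Goldin \cite{elzayn} deduce the exact theorem
from a covariance identity for globally calibrated scores.

The shortest earlier proof we know, and the closest to ours, is that of Smola
and Smola \cite[Section 4.2]{smola}. They expand the mean score of each group
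over the two classes and subtract. This gives
$\rho_2 - \rho_1 = (\rho_2 - \rho_1)(y - x)$, where $x$ and $y$ are the averages
of the negative and positive classes. They then pass from $y - x = 1$ to a
perfect score. Their approximate results concern other measures of unfairness,
but one can carry error terms through their identity and bound each separately.
Doing so once for each group gives the conclusion of Theorem~\ref{thm:approx}
with $\sqrt{3\eps}$ in place of $f(\eps)$, which is weaker for small $\eps$.

Our contribution is the padding argument. In algebraic terms, it selects the
combination of the two equations of \cite{kmr} in which $x$ never appears. For
Theorem~\ref{thm:exact} alone the saving is modest, since the proof in
\cite{smola} is already a few lines long: we have one unknown in place of two,
and nothing to expand or factor. The larger saving comes in
Theorem~\ref{thm:approx}. Once the classes have matching sizes, a relative error
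in the averages is the same relative error in the totals. So there are no
separate error terms to estimate, both groups are handled at once, and the
original $f$ comes out directly.

\section{The Exact Theorem}\label{sec:exact}

\xhdr{Informal overview}
Suppose the groups have equally many negatives, and one has some extra
positives. Calibration says that each extra positive adds $1$ to the total
score. Balance says that each adds the average score of a positive. So that
average is $1$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $\rho_1 < \rho_2$, relabeling if necessary. Only proportions within
each group matter, so rescale the groups to have equally many negatives. Group
$2$ then has some number $k > 0$ of extra positives. Pad group $1$ with $k$
positives of score $\gamma = \gamma_1 = \gamma_2$. The groups now have the same
class sizes and, by (B) and (C), the same class averages, so they have the same
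total score. Before the padding, their totals were $\mu_1$ and $\mu_1 + k$, by
(A) summed over the bins. Hence $k\gamma = k$, and $\gamma = 1$. Thus every
positive is in a bin of score $1$, and by (A) no negative is. But a vector with
$0 < p_\sigma < 1$ would send both positives and negatives to some bin, so there
is no such vector.
\end{proof}

\section{The Approximate Theorem}\label{sec:approx}

We now repeat the count. It loses a factor of $\lambda = 1 - \eps$ three times:
once for calibration in each group, and once for balance.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume that $\Delta = \rho_2 - \rho_1 > \sqrt{\eps}$, and so $\eps < 1$.
Rescale the groups to sizes $N_1 = 1 - \rho_2$ and $N_2 = 1 - \rho_1$. Each then
has $(1-\rho_1)(1-\rho_2)$ negatives, and
\[
  \mu_2 = \mu_1 + \Delta, \qquad
  \mu_1 = \rho_1(1-\rho_2) \le \rho_2(1-\rho_2) \le 1/4 .
\]
Pad group $1$ with $\Delta$ positives of score
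$\gamma = \min(\gamma_1,\gamma_2)$. Its classes now have the same sizes as those
of group $2$, and each has at least $\lambda$ times the corresponding average
score. For the negatives this is approximate (B). For the positives, the new
average is at least $\gamma$, and $\gamma \ge \lambda\gamma_2$ by approximate
(C). Therefore $T_1 + \Delta\gamma \ge \lambda T_2$, where $T_1$ is the total
before padding. Summing approximate (A) over the bins gives
$\mu_1 \ge \lambda T_1$ and $T_2 \ge \lambda\mu_2$, so
\[
  \mu_1 + \Delta\gamma \;\ge\; \lambda\,(T_1 + \Delta\gamma)
  \;\ge\; \lambda^2\, T_2 \;\ge\; \lambda^3 \mu_2 .
\]
The left end equals $\mu_2 - \Delta(1-\gamma)$, and $\lambda^3 \ge 1 - 3\eps$.
Hence
\begin{equation}\label{eq:main}
  1 - \gamma \;\le\; \frac{3\eps\mu_2}{\Delta}
  \;\le\; 3\eps + \frac{3\eps}{4\Delta}.
\end{equation}
Since $\Delta > \sqrt{\eps}$, this is at most
$3\eps + \frac34\sqrt{\eps} \le f(\eps)$.
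\end{proof}

\xhdr{Some comments on the error function}
The derivation of \eqref{eq:main} used only $\Delta > 0$ and $0 \le \eps < 1$.
At $\eps = 0$ it is the count of Section~\ref{sec:exact}. We split the cases at
$\Delta = \sqrt{\eps}$ in order to match \cite{kmr}. Splitting at
$\Delta = \frac12\sqrt{3\eps}$ instead proves the theorem with
\[
  f_0(\eps) = \tfrac12\sqrt{3\eps} + 3\eps
\]
in place of $f$. The Appendix shows that the leading term of $f_0$ is optimal.

\section{Conclusion}

Both forms of the trade-off come from one fact. Up to scale, a group with a
higher base rate differs in composition from the other only by having extra
positives. Calibration requires each of them to bring a full unit of score,
while balance lets them bring only what an average positive receives. These
amounts agree only under perfect prediction, and comparing them gives the
correct tolerance for approximate fairness to leading order.

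\section*{Appendix: Optimality of the Leading Constant}

We show that any function that can replace $f$ in Theorem~\ref{thm:approx} is
at least $(\frac12 - o(1))\sqrt{3\eps}$ as $\eps \to 0$. The proofs above do not
depend on this.

Let $\kappa = 1 + \eps$ and $\Delta = \frac12\sqrt{3\eps}$. Give each group
$(1-\Delta^2)/4$ negatives, and let $\mu_1 = (1-\Delta)^2/4$ and
$\mu_2 = (1+\Delta)^2/4 = \mu_1 + \Delta$. The base rates are then
$(1-\Delta)/2$ and $(1+\Delta)/2$. Define
\[
  v = \frac{\kappa^{-2}\mu_2 - \kappa\mu_1}{\Delta}, \qquad
  m = \mu_1\left(\frac{\kappa}{v} - 1\right).
\]
Since $\kappa - \kappa^{-2} = (3+o(1))\eps$ and $\mu_1 \to 1/4$, we have
\[
  v = \kappa^{-2} - (\kappa - \kappa^{-2})\frac{\mu_1}{\Delta}
    = 1 - (1 + o(1))\Delta .
\]
For small $\eps$, it follows that $0 < \kappa v < 1$ and
$0 < m < (1-\Delta^2)/4$.

We use three feature vectors, each with its own bin. For $t = 1, 2$, the vector
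$\sigma_t$ belongs to all the positives and to $m$ of the negatives of group
$t$. The remaining negatives of both groups have the vector $\sigma_0$. The bins
of $\sigma_0$, $\sigma_1$, and $\sigma_2$ have scores $0$, $v$, and $\kappa v$.

Each class average in group $2$ is $\kappa$ times the corresponding average in
group $1$. The bin of $\sigma_0$ is exactly calibrated, and the other two bins
have total scores
\[
  v(\mu_1 + m) = \kappa\mu_1, \qquad
  \kappa v(\mu_2 + m) = \kappa(\kappa\mu_1 + v\Delta) = \mu_2/\kappa .
\]
Both $\kappa$ and $1/\kappa$ lie in $[1-\eps, 1+\eps]$, so the
$\eps$-approximate conditions hold, in our form and in that of \cite{kmr}. Yet
$\rho_2 - \rho_1 = \Delta$ and $1 - \gamma_1 = 1 - v = (1+o(1))\Delta$. A valid
error function must be at least the smaller of these two numbers, which proves
the claim.

\end{document}
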